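# On the rank of rational solutions of semi-definite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible semi-definite program with $m$ equations has a solution of rank at most $\sqrt{2m}$. Unlike a basic solution of a linear program, this matrix may be irrational when the data are rational. We prove that a rational program with a rational feasible solution has a rational one of rank at most

$$\sqrt{8m/3}+O(1),$$

and that this is sharp up to the additive constant. We apply the result to minimizing the largest eigenvalue over a rational affine family of $n$ by $n$ matrices. Provided the optimal value and some minimizer are rational, the number of parameters that guarantees a rational minimizer with a multiple largest eigenvalue is $n^2/8+O(n)$. Over the reals, $n$ parameters suffice.

## 1 Introduction

Let $A_0,\dots,A_m$ be symmetric $n$ by $n$ matrices. They define the semi-definite program (SDP)

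$$\max\ \{A_0\circ X \ :\ X\succeq 0,\ A_i\circ X=b_i\ (i=1,\dots,m)\} \tag{P}$$

and its dual

$$\min\ \{yb \ :\ S(y)=y_1A_1+\dots+y_mA_m-A_0\succeq 0\}. \tag{D}$$

Pataki [Pat94], [Pat98] proved that the rank $r$ of an extreme point of (P) satisfies $r(r+1)/2\le m$; see also [Bar95], [CLR95]. He interpreted extreme points as the basic solutions of an SDP, and used the dual bound to explain why optimal eigenvalues coalesce.

Basic solutions of a rational linear program are rational, so sparsity and exactness can be had together. Extreme points of a rational SDP typically have large algebraic degree [NRS10]. We therefore ask: *if a rational SDP has a rational solution, how small can the rank of a rational solution be made?* The hypothesis is needed [Sch16]. It holds for the feasible set of (P) whenever that set contains a positive definite matrix.

The answer is $\sqrt{8m/3}+O(1)$, so in the worst case rationality costs a factor of $2/\sqrt3$. This sharp bound seems not to have been determined before. Rational and real positive semi-definite factorizations are compared in [FGR16], and the descent of sums of squares to $\mathbb Q$ is studied in [Hil09]. Spaces of matrices with no nonzero eigenvalue in the ground field are treated in [Qui11], [dSP13]. Our problem leads to a related condition, which restricts only the largest eigenvalue.

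Section 2 contains the main step: a sufficiently large rational space of self-adjoint operators contains a rational operator with largest eigenvalue 1. Section 3 deduces the primal and dual rank bounds and shows that they are sharp. Section 4 treats eigenvalue multiplicities. Appendix A supplies a Galois descent argument, and Appendix B finds rational points on the quadrics that arise. The main proof is by contradiction and gives no numerical value for the additive constant.

### Notation

We write $\mathcal S^n$ for the real symmetric $n$ by $n$ matrices, $A\circ B=\operatorname{tr}AB$, and $d_n=n(n+1)/2$. The largest eigenvalue is $\lambda_1$.

We fix a field $F\subseteq\mathbb R$ with the following property.

**(M)** Every nondegenerate indefinite quadratic form over $F$ in at least five variables has a nontrivial zero over $F$.

This holds for $\mathbb Q$ by Meyer's theorem, and for every number field with exactly one real embedding by the Hasse–Minkowski theorem [Lam05, Ch. VI]. From now on *rational* means defined over $F$, and constants may depend on $F$. The reader may take $F=\mathbb Q$. A complex subspace or operator fixed by $\operatorname{Aut}(\mathbb C/F)$ is rational.

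$E$ denotes a Euclidean space of dimension $n$ with a distinguished basis whose Gram matrix is rational. The inner product is extended bilinearly to $E_{\mathbb C}$. For a self-adjoint operator $X$ we put $X(u,v)=\langle Xu,v\rangle$.

## 2 Results on spaces of self-adjoint operators

In this section $V$ is a rational linear space of self-adjoint operators on $E$. We call $V$ *blocked* if no rational $X\in V$ has $\lambda_1(X)=1$. Equivalently, the set $\{X\in V: X\preceq I\}$ has no rational boundary point.

**Theorem 2.1** *There is a constant $C_0$ such that every blocked space satisfies $\dim V\le n^2/8+C_0n$.*

We shall reduce a counterexample to one whose symmetries form an algebra of dimension at most three. The top eigenvectors of boundary points then fill out part of a set cut out by linear equations and at most two quadrics, where (M) applies.

For a subspace $K\subseteq E_{\mathbb C}$ let $V_K=\{X\in V_{\mathbb C}: XK=0\}$, and let $c(K)$ be its codimension in $V_{\mathbb C}$. When $K$ is rational, we also regard $V_K$ as a real space of operators on $K^\perp$. This space is blocked if $V$ is.

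Put $\psi_\rho(x)=x^2/8+\rho x$. We call $V$ *$\rho$-stable* if $n\ge1$ and

$$c(K)\ \ge\ \psi_\rho(n)-\psi_\rho(n-\dim K)\qquad\text{for all rational }K. \tag{2.1}$$

A *critical sequence* is a sequence of blocked $\rho$-stable spaces with $\rho\to\infty$. Taking $K=E$ gives

$$\dim V\ge n^2/8+\rho n, \tag{2.2}$$

so $n\to\infty$ along a critical sequence.

Suppose that Theorem 2.1 fails. For each $\rho$ take a blocked $V$ with $\dim V>\psi_\rho(n)$, and a rational $K$ maximizing $\dim V_K-\psi_\rho(n-\dim K)$. The maximum is positive, so $K\ne E$, and $V_K$ is $\rho$-stable on $K^\perp$. Thus a critical sequence exists.

For the rest of the section all objects vary along a critical sequence. The terms $O(\cdot)$, $o(\cdot)$ and "bounded" refer to this sequence, and we discard finitely many terms when necessary. We write $T\approx T'$ if $T-T'$ has bounded rank.

**Lemma 2.2** *Every complex subspace $K$ satisfies $c(K)\ge n\dim K/8$. In particular, $\dim V_{\mathbb C}w\ge n/8$ for every $w\ne0$.*

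**Proof** For rational $K$ this follows from (2.1). Since $V_{K+K'}=V_K\cap V_{K'}$ and $V_{K\cap K'}\supseteq V_K+V_{K'}$, the function $c(K)-n\dim K/8$ is submodular. Its minimizers are therefore closed under sums. The largest minimizer is fixed by $\operatorname{Aut}(\mathbb C/F)$, hence rational, so the minimum is nonnegative. □

The next fact goes back to Amitsur [Ami65].

**Lemma 2.3** *Let $\mathcal T$ be an $a$-dimensional space of linear maps over an infinite field. If its nonzero elements have rank at least $a$, then $\dim\mathcal Tu=a$ for some $u$.*

**Proof** Choose $u$ maximizing $r=\dim\mathcal Tu$, and a basis $T_1u,\dots,T_ru$ of $\mathcal Tu$. If $r<a$, some nonzero $T\in\mathcal T$ kills $u$. For every $v$, the vectors $T_1(u+tv),\dots,T_r(u+tv),Tv$ are dependent for all $t\neq0$, hence also for $t=0$. So $T$ maps into $\mathcal Tu$ and has rank less than $a$, a contradiction. □

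For operators $T,T'$ put

$$V(T,T')=\{X\in V_{\mathbb C}\ :\ X(Tu,v)=X(u,T'v)\text{ for all }u,v\}.$$

Let $\mathcal A$ be the set of real operators $T$ such that $V(T,T^\sigma)=V_{\mathbb C}$ for some real $T^\sigma$. This is the *adjoint algebra* of $V$, a standard object for systems of bilinear forms (see [Wil09]). By Lemma 2.2, $T^\sigma$ is unique. Thus $\mathcal A$ is a rational algebra containing $I$, and $\sigma$ is a rational involution that reverses products. Write $\mathcal A^\pm=\{T\in\mathcal A:T^\sigma=\pm T\}$.

**Lemma 2.4** *Every nonzero element of $\mathcal A_{\mathbb C}$ has rank at least $n/8$. Moreover $\dim\mathcal A\le3$, and $\mathcal A^+$ is a commutative subalgebra.*

**Proof** If $T\ne0$, choose $w=T^\sigma v\ne0$. Then $V_{\mathbb C}w$ is orthogonal to $\ker T$, so $\operatorname{rank}T\ge n/8$ by Lemma 2.2.

If $\dim\mathcal A\ge4$, Lemma 2.3 gives a rational $u$ and a rational four-dimensional $K\subseteq\mathcal Au$. Every $X\in V$ that kills $u$ kills $K$, so $c(K)\le n$. But (2.1) gives $c(K)\ge n-2+4\rho>n$.

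If $\dim\mathcal A^+=3$, then $\sigma$ is the identity and $\mathcal A$ is commutative. Otherwise $\mathcal A^+$ is spanned by $I$ and at most one other element, and it is closed under squaring. □

By Theorem A.1 in Appendix A, the critical sequence can be chosen to have two further properties. We assume them from now on.

**(R1)** Along any subsequence, if $T,T'$ are real and $V(T,T')$ has codimension $O(n)$, then $T\approx T_0$ and $T'\approx T_0^\sigma$ for some $T_0\in\mathcal A$.

**(R2)** If $\mathcal A^-$ is spanned by one operator $T$, then the quadratic form $\langle u,Tu\rangle$ is zero or has rank at least 9.

We turn to the boundary. For $u\in E$ let $N_u=(Vu)^\perp$. A *patch* is a nonempty smooth semi-algebraic submanifold $Y\subseteq E\setminus\{0\}$ on which $\dim N_u$ is constant, and whose points $u$ satisfy the following conditions.

**(P1)** $\Theta_u+N_u=E$, where $\Theta_u$ is the tangent space of $Y$ at $u$.

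**(P2)** There is $X\in V$ with $Xu=u$ such that $\lambda_1(X')=1$ for all $(X',u')\in V\times E$ near $(X,u)$ with $X'u'=u'$.

**Lemma 2.5** *Let $E=E_0\oplus E_1\oplus\dots\oplus E_g$, $g\ge1$, be an orthogonal decomposition into $V$-invariant subspaces, not necessarily rational. Suppose that for $j=1,\dots,g$ some nonzero $Z_j\in V$ vanishes on $E_j^\perp$. Then there is a patch in $E_0^\perp$ whose points have a nonzero component in each of $E_1,\dots,E_g$.*

**Proof** Changing signs, assume $\lambda_1(Z_j)>0$. Write $V=W\oplus\operatorname{lin}\{Z_1,\dots,Z_g\}$. For $B\in W$ with $B\prec I$, let $t_j(B)$ be the least positive root of

$$t\mapsto\det\,(I-B-tZ_j)|_{E_j}.$$

Then $X=B+\sum_jt_j(B)Z_j$ has largest eigenvalue 1 on each of $E_1,\dots,E_g$, and $X\prec I$ on $E_0$.

Restrict $B$ to a nonempty open semi-algebraic set on which the $t_j$ are smooth and the following are constant: the degree of each polynomial, its number of distinct complex roots, and the rank of $I-X$ on each $E_j$. The resulting operators $X$ form a manifold $\Sigma$ of codimension $g$ in $V$. The roots cannot split as $B$ varies. So an element of $V$ that is close to a point of $\Sigma$, and has eigenvalue 1 on each of $E_1,\dots,E_g$, lies in $\Sigma$.

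Consider the pairs $(X,u)$ with $X\in\Sigma$, $Xu=u$, and nonzero components $u_1,\dots,u_g$. They form an open subset of a vector bundle over $\Sigma$. Take a small open semi-algebraic piece on which $\dim N_u$ and the rank of the map $(X,u)\mapsto u$ are constant. Its image is a manifold $Y$, and (P2) holds by the preceding paragraph.

To prove (P1), differentiate $Xu=u$ along the bundle:

$$\dot Xu=(I-X)\dot u. \tag{2.3}$$

Pairing with $u_j$ gives $\dot X(u_j,u_j)=0$ for $j=1,\dots,g$. These equations in $\dot X$ are independent, because $t_jZ_j(u_j,u_j)=\langle(I-B)u_j,u_j\rangle>0$. Hence they define the tangent space of $\Sigma$.

Now let $Z\in V$ satisfy $Zu\perp\Theta_u$. Since $u_j\in\ker(I-X)\subseteq\Theta_u$, we have $Z(u_j,u_j)=0$ for all $j$. So $Z$ is tangent to $\Sigma$, and by (2.3), $Zu=(I-X)\dot u$ for some $\dot u\in\Theta_u$. Then $\langle(I-X)\dot u,\dot u\rangle=0$, and $I-X\succeq0$ forces $Zu=0$. Thus $\Theta_u^\perp\cap Vu=0$, which is (P1). □

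**Lemma 2.6** *For every point $u$ of every patch there is an idempotent $e\in\mathcal A^+$ with*

$$eu=u,\qquad N_u=\ker e+\mathcal A^-u. \tag{2.4}$$

**Proof** It suffices to prove the assertion eventually for an arbitrary choice of patches and points along an arbitrary subsequence.

Any $w\in N_u$ extends to a smooth local section of the bundle $N$ over the patch. Let $D:\Theta_u\to E$ be the derivative of this section. Differentiating $X(u,w)=0$ once and twice gives, for $X\in V$ and $v\in\Theta_u$,

$$X(v,w)+X(u,Dv)=0, \tag{2.5}$$

$$X(v,Dv)=0\quad\text{if }Xu=Xw=0. \tag{2.6}$$

By (P1) there is a projection $p$ onto $\Theta_u$ with kernel contained in $N_u$. If $Xu=0$, then $X(\Theta_u,N_u)=0$ by (2.5), so $X\in V(p,p)$. Hence $V(p,p)$ has codimension at most $n$. By (R1) there is $e\in\mathcal A$ with $e\approx p\approx e^\sigma$. The elements $e-e^\sigma$ and $e^2-e$ have bounded rank, so they vanish by Lemma 2.4.

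For $v\in\ker(p-e)$ and all $X\in V$,

$$X(u-eu,v)=X(u,v-pv)=0.$$

So $V(u-eu)$ has bounded dimension, and $eu=u$ by Lemma 2.2. It follows that $\ker e\subseteq N_u$. Also $\mathcal A^-u\subseteq N_u$, since $X(u,Tu)=0$ for $T\in\mathcal A^-$.

For the reverse inclusion take any $w\in N_u$. Subtracting an element of $\ker e$, we may assume $ew=w$. Put $T=pDp$. If $Xu=Xw=0$, then (2.6) gives $X(v,Tv)=X(pv,Dpv)=0$ for all $v\in E$. So $V(T,-T)$ has codimension at most $2n$. By (R1) and Lemma 2.4, $T\approx T_0$ for some $T_0\in\mathcal A^-$.

The vectors $v$ with $pv=ev$ and $eDpv=T_0v$ form a subspace of bounded codimension. For such $v$ and all $X\in V$, (2.5) applied to $pv$ gives

$$0=X(ev,w)+X(eu,Dpv)=X(v,w)+X(u,T_0v)=X(v,w-T_0u).$$

Lemma 2.2 now yields $w=T_0u$. □

The commutative algebra $\mathcal A^+$ has finitely many idempotents, and (2.4) is a semi-algebraic condition on $u$. So every patch contains an open subpatch $Y$ on which (2.4) holds with a single $e$. We say that $Y$ has *type* $e$. Put

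$$H=eE\cap(\ker e)^\perp,\qquad Q=\{u\in H:\langle u,Tu\rangle=0\text{ for all }T\in\mathcal A^-\}.$$

By (P2), each $u\in Y$ lies in $Vu$ and is therefore orthogonal to $N_u$. Together with (P1) and (2.4), this gives

$$Y\subseteq Q,\qquad \dim H\ \ge\ \dim Y\ \ge\ \operatorname{rank}e-\dim\mathcal A^-. \tag{2.7}$$

**Lemma 2.7** *No patch has a rational type.*

**Proof** Suppose $Y$ has rational type $e$. By Theorem B.1 in Appendix B, some $u\in Y$ is a limit of rational points of $Q$. Choose $X$ for this $u$ as in (P2).

For every $u'\in eE$ we have $N_{u'}\supseteq\ker e+\mathcal A^-u'$, with equality at $u$. The dimension of the left side is upper semicontinuous, and that of the right side is lower semicontinuous. So for $u'\in eE$ near $u$ the two spaces are equal, and the map $Z\mapsto Zu'$ on $V$ has constant rank.

If in addition $u'\in Q$, then $u'\perp N_{u'}$, that is, $u'\in Vu'$. By constancy of the rank, the linear system $X'u'=u'$ has solutions $X'\in V$ tending to $X$ as $u'\to u$ in $Q$. When $u'$ is rational, so is the system, and $X'$ can be chosen rational. Then $\lambda_1(X')=1$ by (P2), although $V$ is blocked. □

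**Proof of Theorem 2.1** Lemma 2.5 with $g=1$ and $E_1=E$ gives a patch, which we may assume to have a type $e$. By Lemma 2.7, $e$ is irrational.

Let $\mathcal B\subseteq\mathcal A^+$ be the smallest rational subalgebra containing $I$ and $e$. Its dimension is 2 or 3. If it is 2, then $\mathcal B\cong\mathbb R^2$ has no rational idempotents except $0$ and $I$, so its rational points form a quadratic field extension of $F$. The rational points of $\mathcal A$ are a vector space over this field, so $\dim\mathcal A$ is even. In both cases $\mathcal B=\mathcal A$. Thus $\mathcal A$ is commutative and $\mathcal A^-=0$.

Now (2.7) gives $H=eE$, so $e$ is self-adjoint. The self-adjoint elements of $\mathcal A$ form a rational subalgebra containing $I$ and $e$, hence all of $\mathcal A$. Since $\sigma$ is the identity, they commute with $V$. Therefore $\mathcal A$ is spanned by the projections $e_1,\dots,e_h$ of an orthogonal $V$-invariant decomposition of $E$, where $h\in\{2,3\}$. Let their ranks be $n_1\le\dots\le n_h$.

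We have $\sum_{j<h}n_j^2\le n^2/4$. This is clear for $h=2$, and for $h=3$ it follows from

$$n^2\ge(n_1+2n_2)^2\ge4(n_1^2+n_2^2).$$

By (2.2),

$$\sum_{j<h}d_{n_j}\le n^2/8+n/2<\dim V.$$

So some nonzero $Z\in V$ satisfies $Z=Ze_h$.

The group $\operatorname{Aut}(\mathbb C/F)$ permutes the primitive idempotents $e_j$ of $\mathcal A_{\mathbb C}$. Let $\Omega$ be the orbit of $e_h$. Conjugating $Z$ and taking a real or imaginary part, we find for each $e_j\in\Omega$ a nonzero $Z_j\in V$ with $Z_j=Z_je_j$. Apply Lemma 2.5 to the spaces $e_jE$ with $e_j\in\Omega$, letting $E_0$ be the sum of the remaining ones. We obtain a patch of some type $e'$, and $e'$ is a sum of some of the $e_j$.

Let $u$ be a point of this patch. Since $e'u=u$, the sum includes every $e_j\in\Omega$. For $e_j\notin\Omega$ we have $e_jE\subseteq N_u=\ker e'$, so it includes no others. Hence $e'$ is the sum over $\Omega$ and is rational. This contradicts Lemma 2.7. □

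## 3 Ranks of rational solutions of semi-definite programs

**Theorem 3.1** *Let $F$ satisfy (M). There is a constant $C$ such that the following hold whenever (P) and (D) have rational data.*

1. *If (P) has a rational feasible solution, it has one of rank at most $\sqrt{8m/3}+C$.*
2. *If $A_1,\dots,A_m$ are linearly independent and (D) has a rational feasible solution, it has one with $\operatorname{rank}S(y)\le\sqrt{8(d_n-m)/3}+C$.*

*Both statements remain true with "optimal" in place of "feasible".*

**Proof** Let $X_0$ be a rational feasible solution of (P) of least rank $r$, and assume $r>0$. Write $X_0=RGR^T$, where $R$ is a rational $n$ by $r$ matrix and $G\succ0$ is rational. Give $\mathbb R^r$ the inner product with Gram matrix $G$, and put

$$V=\{G^{-1}\Delta\ :\ \Delta\in\mathcal S^r,\ A_i\circ R\Delta R^T=0\ (i=1,\dots,m)\}.$$

This is a rational space of self-adjoint operators, of dimension at least $d_r-m$. If a rational element had $\lambda_1(G^{-1}\Delta)=1$, then $R(G-\Delta)R^T$ would be a rational feasible solution of smaller rank. So $V$ is blocked, and Theorem 2.1 gives

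$$d_r-m\le r^2/8+C_0r.$$

Hence $3r^2/8-C_0r\le m$, and $r\le\sqrt{8m/3}+8C_0/3$.

In part 2 the matrices $S(y)$ form a rational affine space of codimension $d_n-m$, and $y$ is rational exactly when $S(y)$ is. So part 1 applies. If a rational optimal solution exists, then optimality is one further rational equation, which increases the bounds by at most 2. □

For sharpness, let $\theta\in F$ be positive and not a square, for instance $\theta=2$ when $F=\mathbb Q$. Define

$$M(X)=\begin{bmatrix}X&I\\ I&\theta X\end{bmatrix},\qquad X\in\mathcal S^s. \tag{3.1}$$

**Theorem 3.2** *The matrices (3.1) form a rational affine space of codimension $(3s^2+s)/2$. It contains rational positive semi-definite matrices, and all of them have rank $2s$. Consequently, if $F$ has a positive non-square, then for every $m$ some rational program (P) has rational feasible solutions, all of rank greater than $\sqrt{8m/3}-3$.*

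**Proof** The codimension is $d_{2s}-d_s$. Diagonalizing $X$ splits $M(X)$ into 2 by 2 blocks. Hence $M(X)\succeq0$ exactly when $X\succeq\theta^{-1/2}I$, and such an $M(X)$ is singular exactly when $\theta^{-1/2}$ is an eigenvalue of $X$. If $X$ is rational, the conjugate $-\theta^{-1/2}$ is then an eigenvalue too, which is impossible.

Given $m$, take the largest $s$ with $(3s^2+s)/2\le m$, and repeat equations if necessary. Then $m<\frac32(s+\frac76)^2$, so $2s>\sqrt{8m/3}-3$. □

Read as a dual program, (3.1) shows that the constant $8/3$ in part 2 of Theorem 3.1 is also optimal.

**Remark 3.3** Among number fields $F\subseteq\mathbb R$, the conclusion of Theorem 3.1 holds exactly for those with a single real embedding. If there is a second one, choose $\theta>0$ that is negative under it. Consider the matrices

$$\begin{bmatrix}I&B\\B^T&\theta I\end{bmatrix}\in\mathcal S^{2s},$$

which are defined by $s(s+1)$ equations. A kernel vector $(x,y)$ satisfies $x^Tx=\theta y^Ty$, and the second embedding shows that this has no nonzero solution over $F$. So every rational member has rank $2s$, which exceeds the bound for large $s$.

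**Corollary 3.4** *Let $f$ be a form of degree $2d$ in $k$ variables that is a sum of squares of forms over $\mathbb Q$. Then $f$ is a sum of at most $\sqrt{8m/3}+C+3$ such squares, where $m=\binom{k+2d-1}{2d}$.*

**Proof** The Gram matrices of $f$ are defined by $m$ equations. By Theorem 3.1, $f=\sum_{i\le r}a_ig_i^2$ with rational forms $g_i$, rational $a_i>0$, and $r\le\sqrt{8m/3}+C$. By (M), a positive definite rational form in at least four variables represents every positive rational. Splitting off $a_1,\dots,a_r$ in turn from the sum of $r+3$ squares shows that $\sum a_ix_i^2$ is a sum of $r+3$ squares of rational linear forms. □

The corresponding real bound of [CLR95] is about $\sqrt{2m}$.

## 4 Multiplicity of optimal eigenvalues at rational solutions

In this section $F=\mathbb Q$. Let $A(y)=A_0+\sum_iy_iA_i$, where all the matrices are rational and $A_1,\dots,A_m$ are linearly independent. Minimizing $\lambda_1(A(y))$ is the SDP

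$$\min\ \{z\ :\ zI\succeq A(y)\}. \tag{4.1}$$

By [Pat94, Theorem 4.1 and Corollary 4.2], at an extreme optimal solution $\lambda_1$ has multiplicity at least $n-\sqrt{2(d_n-m)}$, and it is multiple as soon as $m\ge n$. Rational optimal solutions behave differently.

**Theorem 4.1**

1. *If (4.1) has a rational optimal solution $(z,y)$, then it has one at which the multiplicity of $\lambda_1(A(y))$ is at least $n-\sqrt{8(d_n-m)/3}-C$.*
2. *For all $n$ and $m<d_n$ there is an instance with rational optimal solutions, at each of which the multiplicity is at most $\max\{2,\ n-\sqrt{8(d_n-m)/3}+3\}$.*

**Proof** 1. Fix $z$ at its optimal value, which is rational. Apply part 2 of Theorem 3.1 to the slack matrix $zI-A(y)$.

2. Take the largest $s$ with $2s<n$ and $(3s^2+s)/2\le d_n-m-1$. Let $-A(y)$ range over the matrices

$$\begin{bmatrix}W&B\\ B^T&M(X)\end{bmatrix},$$

where $W\in\mathcal S^{n-2s}$ has trace zero, $B$ is arbitrary, and $M(X)$ is given by (3.1) with $\theta=2$. This family has dimension $d_n-1-(3s^2+s)/2\ge m$.

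The trace of the first block shows that $z\ge0$ on the feasible set. The value $z=0$ is feasible exactly when $W=0$, $B=0$ and $M(X)\succeq0$. By Theorem 3.2, the multiplicity is $n-2s$ at every rational optimal solution. This remains true in any rational $m$-dimensional affine subfamily through such a solution.

Finally, maximality of $s$ gives $n-2s\le2$ or $d_n-m\le\frac32(s+\frac76)^2$. □

**Corollary 4.2** *There is a constant $C'$ with the following property. If $m\ge n^2/8+C'n$ and (4.1) has a rational optimal solution, then it has one at which $\lambda_1$ is multiple. On the other hand, for every $m\le n(n-2)/8$ there is an instance that has rational optimal solutions, with $\lambda_1$ simple at all of them.*

**Proof** In the first case $\sqrt{8(d_n-m)/3}\le n-(4C'-2)/3$, so Theorem 4.1 applies when $C'$ is large enough.

For the second, put $s=\lfloor(n-1)/2\rfloor$ and let $-A(y)$ range over the block diagonal matrices $0\oplus M(X)\oplus I_{n-1-2s}$, whose first block has order one. The optimal value is 0, and $\lambda_1$ is simple at every rational optimal solution by Theorem 3.2. The family has dimension $d_s\ge n(n-2)/8$, and we pass to a subfamily as before. □

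## A Appendix: a rigid critical sequence

Here we prove the reduction used in Section 2. From that section we use only the definitions and Lemmas 2.2–2.4.

**Theorem A.1** *If a critical sequence exists, then there is one satisfying (R1) and (R2).*

We need two known facts about a finite Galois extension $L/F$ with group $G$.

- **Hilbert's Theorem 90** [Ser79, Ch. X, Proposition 3]. If $\gamma:G\to GL_a(L)$ satisfies $\gamma(gh)=\gamma(g)\,g(\gamma(h))$, then $\gamma(g)=\beta\,g(\beta)^{-1}$ for some $\beta\in GL_a(L)$.
- **Kazhdan and Polishchuk** [KP21, Theorem B(ii)]. If a matrix $T$ over $L$ has $\operatorname{rank}(gT-T)\le r$ for all $g\in G$, then $\operatorname{rank}(T-T_0)\le2r+r(r+1)^{r+1}$ for some matrix $T_0$ over $F$.

**Lemma A.2** *Let $V$ be a critical sequence, and let $V'\subseteq V$ be rational subspaces of codimension $O(n)$. There are rational subspaces $K$ of dimension $o(n)$, containing the common kernel of $V'$, such that the spaces $V'_K$ on $K^\perp$ form a critical sequence. If $T,T'$ are real and $V'\subseteq V(T,T')$, then the compressions of $T$ and $T'$ to $K^\perp$ belong to the new adjoint algebra and correspond under its involution.*

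**Proof** Choose a rational $K$, of dimension $k$, maximizing $\dim V'_K-\psi_{\rho/2}(n-k)$. It contains the common kernel of $V'$. Comparison with the zero subspace gives

$$c(K)\le\dim V-\dim V'_K\le O(n)+\psi_{\rho/2}(n)-\psi_{\rho/2}(n-k).$$

With (2.1) this yields $\rho k/2\le O(n)$, so $k=o(n)$. By the choice of $K$, the blocked space $V'_K$ is $\rho/2$-stable. The last assertion holds because the elements of $V'_K$ kill $K$. □

Call pairs $P_i=(T_i,T_i')$, $i=1,\dots,a$, of complex operators a *free family* if each $V(P_i)$ has codimension $O(n)$ and the least rank of a nontrivial linear combination of $T_1,\dots,T_a$ tends to infinity.

**Lemma A.3** *The following hold along a critical sequence.*

1. *If $V(T,T')$ has codimension at most $tn$ and $n>256t$, then the ranks of $T$ and $T'$ are both at most $16t$ or both at least $n/16$.*
2. *A free family has at most 8 members.*

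**Proof** 1. Let $k,k'$ be the two ranks. For $X\in V(T,T')$, the value $X(Tu,v)$ depends only on $u$ modulo $\ker T$ and on $v$ modulo $\ker T'$. So at most $kk'$ further equations force $XT=0$. Lemma 2.2, applied to the image of $T$, gives $kn/8\le tn+kk'$. Thus $k>16t$ implies $k'>n/16$. The same holds with $k$ and $k'$ exchanged, and $n/16>16t$.

2. Let $V'=\bigcap V(P_i)$ have codimension at most $tn$, and let $\mathcal T$ be the span of the $T_i$. Fix an integer $l$. Apply Lemma 2.3 $l$ times, each time modulo the images already chosen. For large $n$ this gives $u_1,\dots,u_l$ such that $K=\sum_j\mathcal Tu_j$ has dimension $al$. An element of $V'$ that kills all the $u_j$ kills $K$. So $aln/8\le c(K)\le tn+ln$. Since $l$ is arbitrary, $a\le8$. □

**Proof of Theorem A.1** Among critical sequences with $\dim\mathcal A$ constant, choose one for which this constant $a_0$ is largest.

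Choose a subsequence and a free family $P_1,\dots,P_a$ along it with $a$ as large as possible. Then

$$\operatorname{codim}V(P)=O(n)\quad\Longrightarrow\quad P\approx\text{a linear combination of }P_1,\dots,P_a, \tag{A.1}$$

where $\approx$ refers to both components. For the first component this holds because otherwise $P$ could be added to the family along a further subsequence. The second component then follows from part 1 of Lemma A.3.

We next make the family rational. For each term of the sequence, the bounds on codimensions and ranks are constructible conditions defined over $F$. So we may take the entries of the $P_i$ in a finite Galois extension $L/F$, with group $G$, both depending on the term. Conjugation preserves the codimension of $V(P_i)$. Hence (A.1) gives

$$gP_i\approx\sum_jP_j\,\gamma_{ji}(g)\qquad(g\in G).$$

The rank bound is uniform in $g$, since (A.1) can be applied to the worst $g$ for each term.

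Freeness makes the coefficients unique for large $n$. They are therefore fixed by $\operatorname{Aut}(\mathbb C/L)$ and lie in $L$. Uniqueness also gives $\gamma(1)=I$ and $\gamma(gh)=\gamma(g)g(\gamma(h))$. Take $\beta$ from Hilbert's Theorem 90, and replace the row $(P_1,\dots,P_a)$ by $(P_1,\dots,P_a)\beta$. Now $gP_i\approx P_i$ uniformly in $g$.

By the theorem of Kazhdan and Polishchuk, a change of bounded rank makes each $P_i$ rational. The family stays free. Indeed, an element of $V(P_i)$ that kills the images of the two changes satisfies the new relation, and this is $O(n)$ further equations.

By Lemma A.3, every nontrivial combination of the $T_i$ has rank at least $n/16$. Apply Lemma A.2 to $V'=\bigcap V(P_i)$. Compression lowers ranks by $o(n)$, so the $T_i$ remain independent in the new adjoint algebra. Thus $a\le a_0$.

On the other hand, by Lemma 2.4 the pairs $(T,T^\sigma)$ from a basis of $\mathcal A$ form a free family of size $a_0$. This family therefore has maximal size along every subsequence, and (A.1) holds for it. Taking real parts gives (R1). The argument applies to every critical sequence with $\dim\mathcal A=a_0$.

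If (R2) fails infinitely often, pass to a subsequence on which $\mathcal A^-$ is spanned by a rational $T$ with $\operatorname{rank}(T+T^*)\le8$. Here $T^*$ is the Euclidean adjoint. Apply Lemma A.2 to the elements of $V$ that kill the image of $T+T^*$. Compression is injective on $\mathcal A$ by Lemma 2.4, and by maximality of $a_0$ its image is the whole new adjoint algebra. So the new sequence satisfies (R1), and its $\mathcal A^-$ is spanned by the compression of $T$. Since $K$ contains the image of $T+T^*$, the form $\langle u,Tu\rangle$ vanishes on $K^\perp$. This gives (R2). □

## B Appendix: rational points on the quadrics

We keep the setting of Section 2, including (R2).

**Theorem B.1** *If a patch $Y$ has rational type $e$, then some point of $Y$ is a limit of rational points of $Q$.*

This is the only step in the proof of Theorem 2.1 that uses (M).

**Claim B.2** *The rational zeros of a rational quadratic form of rank at least 5 are dense in its real zeros. Rational points are also dense on any sphere with rational center and positive rational squared radius, in a rational affine space of dimension at least 4.*

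**Proof** If the form is semi-definite, its zeros form a rational subspace. Otherwise factor out its kernel. By (M), the resulting smooth quadric has a rational point, and projection from that point gives density. The second assertion follows by homogenizing. □

**Proof of Theorem B.1** The space $H$ is rational, and $\dim\mathcal A^-\le2$. If $\mathcal A^-=0$, then $Q=H$ and we are done.

*Suppose $\mathcal A^-$ is spanned by a rational $T\ne0$.* Put $q(u)=\langle u,Tu\rangle$. The element $eTe$ lies in $\mathcal A^-$, so it equals $0$ or $T$. On $H$ we have $q(u)=\langle u,eTeu\rangle$. Thus $Q=H$ if $eTe=0$ or $q=0$.

Otherwise $T=eTe$, and $q$ has rank at least 9 by (R2). By (2.7), $H$ has codimension at most 1 in $eE$. So $H'=\{v\in H:Tv\in H\}$ has codimension at most 2 in $eE$, and $q$ has rank at least 5 on $H'\oplus\ker e$. For $v\in H'$ and $w\in\ker e$ we have $q(v+w)=q(v)$. Hence $q$ has rank at least 5 on $H'$, and so on $H$. Claim B.2 applies.

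*Suppose $\dim\mathcal A^-=2$.* Then $\mathcal A^+=\mathbb RI$, so $e=I$, $H=E$ and $\dim Y\ge n-2$. Squares of elements of $\mathcal A^-$ are scalars, so $T\mapsto T^2$ is a quadratic form on $\mathcal A^-$. It is degenerate, since otherwise $\mathcal A$ would be a quotient of its Clifford algebra, which is simple of dimension 4. Thus $\mathcal A^-$ has a rational basis $T_1,T_2$ with

$$T_1^2=0,\qquad T_1T_2=-T_2T_1.$$

It follows that $T_2T_1\in\mathcal A^-$, say $T_2T_1=aT_1+bT_2$. Multiplying on the right by $T_1$ gives $bT_2T_1=0$, and hence $b=0$. Then $T_2^2T_1=a^2T_1$, so $T_2^2=a^2I$.

If $a=0$, all products of elements of $\mathcal A^-$ vanish. By Lemma 2.4, the vectors killed by some nonzero element of $\mathcal A^-$ form a set of dimension at most $7n/8+1$. So we can choose $u\in Y$ with $\dim\mathcal A^-u=2$. For rational $u'$ near $u$, let $u''$ be $u'$ minus its orthogonal projection onto $\mathcal A^-u'$. Then $\mathcal A^-u''=\mathcal A^-u'$ is orthogonal to $u''$. So $u''$ is a rational point of $Q$, and $u''\to u$ as $u'\to u$.

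If $a\ne0$, rescale $T_2$ so that $a=1$. Write $u=u_++u_-$ according to the rational eigenspaces $E_\pm$ of $T_2$. We have $T_1E\subseteq E_+\subseteq\ker T_1$, so $\dim E_+\ge n/8$. The equations of $Q$ become

$$|u_+|^2=|u_-|^2,\qquad\langle u_++u_-,T_1u_-\rangle=0. \tag{B.1}$$

The vectors $u$ for which $u_+$ and $T_1u_-$ are dependent form a set of dimension at most $7n/8+1$. Choose $u\in Y$ outside it. With $u_-$ fixed, (B.1) describes a sphere and a hyperplane in $E_+$ that meet transversally at $u_+$.

Replace $u_-$ by a nearby rational vector of $E_-$. The intersection still has points near $u_+$. It is now a sphere with rational center and positive rational squared radius, in a rational affine hyperplane of $E_+$. By Claim B.2, it has rational points near $u_+$. □
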